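\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\CC{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}

\title{Simple determinantal representations of bivariate polynomials
of any degree and their generic bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buckley and Plestenjak represent complex bivariate polynomials of degree
$n\le5$ by $n\times n$ matrices that are triangular apart from one corner
entry, and leave open whether their ansatz extends to sextics. We show that,
after a generic projective change of variables, it is solvable for every
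polynomial of any degree $n\ge3$, square-free or not. For a generic polynomial
we determine exactly how many superdiagonals the ansatz needs. The number is
$n/(3+\sqrt2)+O(1)$, although a direct count of parameters suggests $n/5$.
The proof also gives the smallest upper bandwidth to which any three complex
matrices of a given order can be reduced by a common unitary equivalence.
\end{abstract}

\noindent{\bf Key words.} bivariate polynomial, determinantal representation,
Hessenberg matrix, bandwidth, Horn inequalities

\noindent{\bf AMS subject classifications.} 14M12, 15A21, 14N15, 65F15

\section{Introduction}

Let $R_n$ be the space of complex forms of degree $n$ in $x,y,z$, which we
regard as homogenized bivariate polynomials. A \emph{determinantal
representation} of $p\in R_n$ is an $n\times n$ linear matrix $M=xA+yB+zC$ with
$\det M=p$. The existence of such matrices goes back to Dixon \cite{Dixon}.
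Plestenjak and Hochstenbach \cite{PH} used determinants of linear matrices to
turn systems of two bivariate equations into two-parameter eigenvalue problems.

For this application, Buckley and Plestenjak \cite{BP} construct
representations of all polynomials of degree at most five. Their matrices are
upper triangular except for the lower left corner, and the diagonal is read off
from the roots of two univariate polynomials. We call representations of this
shape \emph{simple}; the precise definition is in Section~\ref{sec:red}. In
\cite[Section 8]{BP} they write down the corresponding ansatz for sextics, but
their method does not solve it.

Plestenjak \cite{Ple} gives a different construction for square-free
polynomials of any degree. Up to a permutation of rows, it returns a Hessenberg
matrix, in general a full one. Other polynomials are first factored and then
represented by a block diagonal matrix. These representations are not simple.

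In this paper we determine how far the simple shape can be taken. There is no
limit on the degree: after a generic change of variables, every nonzero form of
degree $n\ge3$ has a simple representation (Theorem~\ref{thm:all}). There is,
however, a sharp limit on the \emph{bandwidth}, by which we always mean the
least $w\ge0$ such that $M_{ij}=0$ for $j>i+w$. Put
\begin{equation}\label{eq:N}
N(u)=3u+\left\lfloor\frac{1+\sqrt{1+8u^2}}{2}\right\rfloor .
\end{equation}
Our main result, Theorem~\ref{thm:band}, states that a generic form of degree
$n\ge3$ has a simple representation of bandwidth at most $w$, where $w\ge1$,
if and only if
\[
n\le N(w-1)+2 .
\]
The ansatz has $n-2$ superdiagonals, so for large $n$ about $77\%$ of them can
be removed, and no more. Two superdiagonals, the number used for quartics in
\cite{BP}, suffice for generic polynomials up to degree seven and fail in
degree eight. For a generic polynomial, a specially chosen change of variables
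saves at most one further diagonal, and passing to arbitrary upper Hessenberg
matrices saves at most two (Corollary~\ref{cor:robust}).

The same function answers a question on matrices. Two square matrices can be
made triangular by a common unitary equivalence, while three in general cannot;
see \cite{Dmy} for the collections of matrices that have a Schur form. We prove
that all triples of complex $m\times m$ matrices can be reduced to bandwidth at
most $u$ exactly when $m\le N(u)$ (Theorem~\ref{thm:triple}). The closest
result we know is due to Reineke \cite[Proposition 3.4]{Rei}. Building on
Schofield \cite{Sch}, he shows that one rectangular block of zeros can be
created whenever the count of parameters allows it. For a band the
corresponding count gives a wrong answer. Our lower bound uses the stabilizer
of a zero pattern, as An and Djokovi\'c \cite{AD} do for unitary similarity.
The matching construction relies on the solution of Horn's conjecture
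\cite{Kly,KT} in the form given by Belkale \cite{Bel}.

Section~\ref{sec:red} recalls the reduction from \cite{BP}.
Section~\ref{sec:hess} treats Hessenberg matrices with a prescribed
subdiagonal, and Section~\ref{sec:all} applies them to polynomials of arbitrary
degree. The lower bound is in Section~\ref{sec:lower} and the construction is
in Section~\ref{sec:constr}. We combine them in Section~\ref{sec:main}.
Examples and conclusions follow.

\section{Reduction}\label{sec:red}

A property holds for a \emph{generic} element of a vector space if it holds on
a nonempty Zariski open subset. All sets whose dimensions we count are
constructible, so such a set is dense if and only if it contains a generic
element.

Let $p\in R_n$, where $n\ge3$ and $a=p(1,0,0)\ne0$. List the roots
$\alpha_1,\dots,\alpha_n$ of $p(\alpha,1,0)$ and the roots
$\beta_1,\dots,\beta_n$ of $p(\beta,0,1)$ in any order, and put
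$\ell_i=x-\alpha_iy-\beta_iz$. The forms $p$ and $a\ell_1\cdots\ell_n$ agree
for $y=0$ and for $z=0$. This gives the reduction \cite[Lemma 3.1]{BP}
\begin{equation}\label{eq:red}
p=a\,\ell_1\cdots\ell_n+yz\,q,\qquad q\in R_{n-2}.
\end{equation}
A representation of $p$ is \emph{simple} if, for some ordering of the roots, it
has the form
\begin{equation}\label{eq:ansatz}
M=\begin{bmatrix}
a\ell_1&(-1)^{n-1}y&0&\cdots&0\\
0&\ell_2&*&\cdots&*\\
\vdots&&\ell_3&\ddots&\vdots\\
0&&&\ddots&*\\
z&0&\cdots&0&\ell_n
\end{bmatrix},
\end{equation}
where the stars are linear forms. The submatrix $H=M(2\colon n-1,\,3\colon n)$
is upper Hessenberg with the subdiagonal $\ell_3,\dots,\ell_{n-1}$, and
expansion along the first column gives
$\det M=a\ell_1\cdots\ell_n+yz\det H$. Thus $\det M=p$ if and only if
$\det H=q$. For $w\ge1$, the bandwidth of $M$ is at most $w$ if and only if
that of $H$ is at most $w-1$.

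We also read \eqref{eq:red} as a polynomial map
\[
\Phi\colon\CC^{2n+1}\times R_{n-2}\to R_n,\qquad (a,\alpha,\beta,q)\mapsto p .
\]
It is dominant, and both spaces have dimension $\binom{n+2}2$.

\section{Hessenberg matrices}\label{sec:hess}

We need representations of $q$ whose subdiagonal is given in advance and may
contain repeated lines. We obtain them from a nonreduced version of the
Berzolari--Radon interpolation sets, which have $k$ nodes on the $k$th line.
For the syzygies of these sets see \cite{CS}, and for the classical link
between finite subschemes of a curve and its determinantal representations see
\cite{CM}.

Let $q\in R_m$. We call a line $\ell$ \emph{admissible of order $e$} if
$\ell\nmid q$ and, in the complete local ring of $\PP^2$ at each point of
$\{\ell=q=0\}$,
\begin{equation}\label{eq:adm}
q\equiv v\,b_1\cdots b_\mu\pmod{\ell^e},
\end{equation}
where $v$ is a unit and each pair $b_i,\ell$ generates the maximal ideal. Here
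$\mu$ is the intersection multiplicity. By B\'ezout's theorem there are $m$
factors $b_i$ along the whole line, counted with repetitions. Note that every
line that does not divide $q$ is admissible of order one.

\begin{lemma}\label{lem:hess}
Let $q\in R_m$ and let $g_1,\dots,g_{m-1}$ be nonzero linear forms. Suppose
that each line that occurs $e\ge1$ times in this list is admissible of order
$e$, and that no two distinct lines from the list meet on $\{q=0\}$. Then
$q=\det H$ for an upper Hessenberg linear matrix $H$ with $H_{k+1,k}=g_k$ for
all $k$.
\end{lemma}

\begin{proof}
On each of the distinct lines fix an order of its $m$ factors from
\eqref{eq:adm}. We define finite subschemes
$\Sigma_0=\emptyset,\Sigma_1,\dots,\Sigma_{m-1}$ of $\PP^2$ by their local
ideals $\mathfrak a_k$. At a point $T$ of $\{g_k=q=0\}$ put
\[
\mathfrak a_k=(\pi_k)+g_k\,\mathfrak a_{k-1},
\]
where $\pi_k$ is the product of those among the first $k$ factors of the line
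$g_k$ that belong to $T$. At all other points put
$\mathfrak a_k=\mathfrak a_{k-1}$.

Only one of our lines passes through $T$. Hence $\mathfrak a_{k-1}$ is either
the unit ideal or contains $\pi_j$, where $j<k$ is the previous occurrence of
this line. As $\pi_j$ divides $\pi_k$, in both cases
$\pi_k\in\mathfrak a_{k-1}$. Since $\pi_k$ and $g_k$ are coprime, we get
\[
\mathfrak a_k\subseteq\mathfrak a_{k-1},\qquad
(\mathfrak a_k:g_k)=\mathfrak a_{k-1},\qquad
\mathfrak a_k+(g_k)=(\pi_k,g_k).
\]
In particular, $\Sigma_k$ meets the line $g_k$ in a scheme of length $k$. If the
line $\ell$ through $T$ occurs $e$ times, then $\mathfrak a_{m-1}$ contains
$\ell^e$ and $b_1\cdots b_\mu$. So $q$ vanishes on $\Sigma_{m-1}$.

Restriction to the line $g_k$ now gives exact sequences
\[
0\to\mathcal I_{\Sigma_{k-1}}(d-1)\xrightarrow{\ g_k\ }
\mathcal I_{\Sigma_k}(d)\to\mathcal O_{\PP^1}(d-k)\to0 .
\]
By induction on $k$, we have $H^1(\mathcal I_{\Sigma_k}(d))=0$ for $d\ge k-1$.
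Taking $d=k$ in the sequence, we find a form $P_k$ of degree $k$ in the
homogeneous ideal $I(\Sigma_k)$ that maps to $1\in H^0(\mathcal O_{\PP^1})$.
Its multiples map onto $H^0(\mathcal O_{\PP^1}(d-k))$ for every $d$, and so
$I(\Sigma_k)=(P_k)+g_kI(\Sigma_{k-1})$.

Put $P_0=1$ and $P_m=q$. For $1\le k\le m$ the ideal $I(\Sigma_{k-1})$ contains
$P_k$. It is generated by the forms $g_i\cdots g_{k-1}P_{i-1}$,
$i=1,\dots,k$, which all have degree $k-1$. Therefore
\[
P_k=\sum_{i=1}^k(-1)^{k-i}\,h_{ik}\,g_i\cdots g_{k-1}\,P_{i-1}
\]
for some linear forms $h_{ik}$. This is the recurrence for the leading
principal minors of the Hessenberg matrix with entries $h_{ik}$, $i\le k$, and
subdiagonal $g_1,\dots,g_{m-1}$.
\end{proof}

\section{Polynomials of arbitrary degree}\label{sec:all}

If $p$ has a multiple factor, then the lines $\ell_i$ may be forced to repeat,
whatever coordinates we choose. We order the roots so that $q$ has the local
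structure required by Lemma~\ref{lem:hess}.

\begin{theorem}\label{thm:all}
Every nonzero form $p\in R_n$, $n\ge3$, has a simple representation after a
generic linear change of the variables $x,y,z$.
\end{theorem}

\begin{proof}
For $n=3$ take $H=[q]$. Let $n\ge4$, and suppose first that $p=\ell p'$ with
$\ell$ linear. In generic coordinates we may take $\ell=x-\alpha y-\beta z$,
and by induction $p'$ has a simple representation. Insert a new third row and
column whose only nonzero entry is $\ell$, on the diagonal. Then change the
signs of the second row and the second column. The result is a simple
representation of $p$.

It remains to treat $p=\prod_jf_j^{e_j}$, where the $f_j$ are distinct
irreducible forms of degree at least two. Let $\mathcal C$ be the reduced curve
$\{p=0\}$. We call a line transversal if it meets $\mathcal C$ in
$\deg\mathcal C$ distinct points. For a generic choice of the coordinate lines
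$\mathcal L_y=\{y=0\}$ and $\mathcal L_z=\{z=0\}$ the following hold:
\begin{enumerate}
\item[a)] both lines are transversal and they do not meet on $\mathcal C$;
\item[b)] every line that joins a point of $\mathcal C\cap\mathcal L_y$ to a
point of $\mathcal C\cap\mathcal L_z$ is transversal;
\item[c)] two such joining lines with four distinct end points do not meet on
$\mathcal C$.
\end{enumerate}
Condition a) is clear. Among the four-dimensional family of pairs that satisfy
a), each of the other conditions fails in dimension at most three. For b), a
nontransversal line depends on at most one parameter and meets $\mathcal C$ in
finitely many points, and a line through each end point adds one parameter. For
c), a point of $\mathcal C$ and two lines through it depend on three
parameters. They leave finitely many choices for the four end points, and these
determine $\mathcal L_y$ and $\mathcal L_z$.

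For each $j$, pair the points of $\{f_j=0\}$ on $\mathcal L_y$ with those on
$\mathcal L_z$, and list each of the resulting joining lines $e_j$ times. This
is a valid choice of $\ell_1,\dots,\ell_n$ in \eqref{eq:red}. Let $\ell$ be one
of these lines, listed $e$ times. Since $yzq=p$ on $\ell$, we have
$\ell\nmid q$, and every point $T$ of $\{\ell=q=0\}$ lies on $\mathcal C$. By
c), no other listed line passes through $T$. By b), locally $p=v\,b^{e'}$,
where $v$ is a unit and $b,\ell$ generate the maximal ideal.

If $T\notin\mathcal L_y\cup\mathcal L_z$, then $yz$ is a unit and
\eqref{eq:red} gives $q\equiv(yz)^{-1}v\,b^{e'}\pmod{\ell^e}$, which has the
form \eqref{eq:adm}. Otherwise $T$ is an end point of $\ell$, say on
$\mathcal L_z$. Then $y$ is a unit and $e'=e$. Units of the complete local ring
have $e$th roots, so we can write $p=\widetilde b^{\,e}$ and
$a\ell_1\cdots\ell_n=\widetilde\ell^{\,e}$ with unit multiples $\widetilde b$
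of $b$ and $\widetilde\ell$ of $\ell$. Thus
\[
yzq=\prod_{\omega^e=1}(\widetilde b-\omega\widetilde\ell).
\]
Each factor generates the maximal ideal together with $\ell$ and is therefore
prime. By unique factorization, $z$ is a unit multiple of one factor and $q$ is
a unit multiple of the product of the others. Again \eqref{eq:adm} holds.

So $\ell$ is admissible of order $e$, and hence of every smaller order.
Lemma~\ref{lem:hess}, applied to $q$ and $\ell_3,\dots,\ell_{n-1}$, gives the
required $H$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We turn to the bandwidth. Linear matrices $M$ and $XMY$, where $X$ and $Y$ are
constant and invertible, are called \emph{equivalent}. For $m\ge1$ and $u\ge0$
put
\[
s=\max(m-3u,0),\qquad \Delta(m,u)=\binom s2-u^2 .
\]
By \eqref{eq:N}, $m\le N(u)$ holds if and only if $\Delta(m,u)\le0$. The idea
of the next lemma is to ask for only some of the zeros outside the band. We
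choose them so that the pattern has a large stabilizer.

\begin{lemma}\label{lem:lower}
Suppose that $\Delta=\Delta(m,u)>0$.
\begin{enumerate}
\item[a)] The $m\times m$ linear matrices that are equivalent to a matrix of
bandwidth at most $u$ form a set of codimension at least $\Delta$.
\item[b)] Fix nonzero linear forms $g_1,\dots,g_{m-1}$. The irreducible forms
$\det H$, where $H$ is upper Hessenberg with this subdiagonal and with
bandwidth at most $u$, form a set of codimension at least $\Delta$ in $R_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the rows into blocks of sizes $(u,1,\dots,1,2u)$ and the columns into
blocks of sizes $(2u,1,\dots,1,u)$, with $s$ ones in each list. The space
$\mathcal W$ of block lower triangular linear matrices contains all matrices of
bandwidth at most $u$. Its codimension is
\[
c=3\left(u^2+2us+\tbinom s2\right).
\]
The map $M\mapsto XMY$ preserves $\mathcal W$ when $X$ is block lower
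triangular for the row partition and $Y$ for the column partition. Such pairs
form a subgroup of $\mathrm{GL}_m\times\mathrm{GL}_m$ of codimension
\[
c'=2\left(2u^2+3us+\tbinom s2\right).
\]
Hence the union of the orbits that meet $\mathcal W$ has codimension at least
$c-c'=\Delta$. This proves a).

For b), let $\mathcal H_g$ be the affine space of upper Hessenberg linear
matrices with the given subdiagonal. Its dimension is $3m(m+1)/2$. Let $\Gamma$
be the group of pairs $(X,Y)$ of upper triangular matrices such that
$X_{11}Y_{mm}=1$ and $X_{i+1,i+1}Y_{ii}=1$ for $i<m$. It has dimension $m^2$,
acts on $\mathcal H_g$, and preserves the determinant. The set
$\mathcal H_g\cap\mathcal W$ has codimension $c$ in $\mathcal H_g$. It is
preserved by the block diagonal pairs, which have codimension $c'$ in $\Gamma$.
Therefore
\begin{equation}\label{eq:dim}
\dim\Gamma\cdot(\mathcal H_g\cap\mathcal W)\le\tfrac32m(m+1)-\Delta .
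\end{equation}

Suppose that $\det H$ is irreducible and $XHY=H$. If $\lambda$ is an eigenvalue
of $Y^{-1}$, then $(X-\lambda I)H=H(Y^{-1}-\lambda I)$. So $H(x,y,z)$ maps
$\ker(Y^{-1}-\lambda I)$ into $\ker(X-\lambda I)$ for all $x,y,z$. The two
kernels have the same dimension because $\det H\ne0$. If they were proper
subspaces, $\det H$ would factor. Thus $(X,Y)=(\lambda I,\lambda^{-1}I)$, and
the orbit of $H$ has dimension $m^2-1$. By \eqref{eq:dim}, the set of forms in
b) has dimension at most
\[
\tfrac32m(m+1)-\Delta-(m^2-1)=\dim R_m-\Delta . \qedhere
\]
\end{proof}

\section{Construction}\label{sec:constr}

To see that Lemma~\ref{lem:lower} describes the only obstruction, we construct
one banded matrix at which all perturbations outside the band can be removed to
first order. It is essential that this matrix is upper triangular, because we
will use it within the space of Hessenberg matrices.

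We first recall the result that we need from Schubert calculus. For integers
$r\ge\lambda_1\ge\dots\ge\lambda_r\ge0$, let $S_\lambda$ be the space of
$r\times r$ matrices whose $i$th column vanishes outside its last $\lambda_i$
entries, for every $i$. A subset $K=\{i_1<\dots<i_d\}$ of $\{1,\dots,r\}$
defines a Schubert class $\omega_K$ in the cohomology of the Grassmannian
$\mathrm{Gr}(d,r)$. Its codimension is $c(K)=\sum_{a=1}^d(r-d+a-i_a)$, a sum of
nonnegative terms.

\begin{theorem}[{\cite[Theorem 0.1 and Proposition 2.3]{Bel}}]\label{thm:horn}
Let $\lambda^1,\lambda^2,\lambda^3$ be three sequences as above. Suppose that
\begin{equation}\label{eq:horn}
\sum_{j=1}^3\sum_{i\in K^j}\lambda^j_i\le dr
\end{equation}
for all $1\le d\le r$ and all $d$-element subsets with
$\omega_{K^1}\omega_{K^2}\omega_{K^3}\ne0$. Then there are invertible matrices
$P_j,Q_j$ such that the sum of the three spaces $P_jS_{\lambda^j}Q_j$ is direct.
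\end{theorem}

This is the case of three classes in $\mathrm{Gr}(r,2r)$ over $\CC$. In
\cite{Bel} the conclusion is that the tangent spaces of three Schubert cells
intersect in the expected dimension. The spaces $P_jS_{\lambda^j}Q_j$ are the
annihilators of these tangent spaces.

\begin{lemma}\label{lem:three}
Let $k\ge1$ and $r\ge0$ satisfy $2\binom k2\le\binom{r+1}2$. There exist
$A_1,A_2\in\CC^{r\times k}$ and $B_1,B_2\in\CC^{k\times r}$ such that
\[
A_1T_1B_1+A_2T_2B_2+T_3=0
\]
has only the zero solution in strictly lower triangular matrices
$T_1,T_2\in\CC^{k\times k}$ and $T_3\in\CC^{r\times r}$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. For $k\ge2$ the assumption forces $t=r-k\ge0$. Write
$a_+=\max(a,0)$, and take $\lambda^1_i=\lambda^2_i=(k-i)_+$ and
$\lambda^3_i=r-i$. Then $S_{\lambda^3}$ consists of the strictly lower
triangular matrices. The space $S_{\lambda^1}=S_{\lambda^2}$ consists of the
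strictly lower triangular $k\times k$ matrices, placed in the lower left
corner. We may normalize $P_3=Q_3=I$ in Theorem~\ref{thm:horn}, so it is enough
to check \eqref{eq:horn}.

Consecutive terms of each $\lambda^j$ differ by at most one. Hence
$\sum_{i\in K^j}\lambda^j_i$ exceeds the sum of the last $d$ terms of
$\lambda^j$ by at most $c(K^j)$. A nonzero product of classes has
$\sum_jc(K^j)\le d(r-d)$. So the left side of \eqref{eq:horn} is at most
\[
d(r-d)+2\binom{(d-t)_+}2+\binom d2 ,
\]
and it remains to show that $2\binom{(d-t)_+}2\le\binom{d+1}2$. This is clear
for $d\le t+1$. For $d\ge t+1$ the ratio
\[
\binom{d-t}2\Big/\binom{d+1}2=\Bigl(1-\frac td\Bigr)\Bigl(1-\frac{t+2}{d+1}\Bigr)
\]
is nondecreasing in $d$, and at $d=r$ it is at most $1/2$ by assumption.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $m\le N(u)$. There is an upper triangular $m\times m$ linear matrix $M$ of
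bandwidth at most $u$ with the following property. Every $m\times m$ linear
matrix agrees in all positions $(i,j)$, $j>i+u$, with $XM+MY$ for some constant
strictly upper triangular matrices $X$ and $Y$.
\end{lemma}

\begin{proof}
If $u=0$, then $m=1$ and there is nothing to prove. Let $u\ge1$. As $M$, $X$,
and $Y$ are upper triangular, the property passes to leading principal
submatrices. We may thus assume that $m=N(u)=3u+s$, where $s$ is the largest
integer with $\binom s2\le u^2$. Then $u+1\le s\le2u$. Put $k=s-u\ge1$ and
$r=2u-s\ge0$, so that
\[
u=k+r,\qquad s=k+r+k,\qquad
\binom{r+1}2-2\binom k2=u^2-\binom s2\ge0 .
\]
Choose $A_1,A_2,B_1,B_2$ by Lemma~\ref{lem:three}.

\smallskip\noindent\emph{The matrix.}
With row blocks of sizes $(u,s,u,u)$ and column blocks of sizes $(u,u,s,u)$,
set
\begin{equation}\label{eq:M}
M=\begin{bmatrix}
xI&zI+\varepsilon y\Theta_u&0&0\\
0&G&(x-y)I+z(J+\varepsilon\Theta_s)&0\\
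0&0&D&zI+\varepsilon x\Theta_u\\
0&0&0&yI
\end{bmatrix}.
\end{equation}
Here $\Theta_d=\diag(1,\dots,d)$, $\varepsilon$ is a parameter, and
\[
G=\begin{bmatrix}yI_k&zB_1\\0&xI_r\\0&0\end{bmatrix},\qquad
J=\begin{bmatrix}0&0&0\\A_1&0&0\\0&B_2&0\end{bmatrix},\qquad
D=\begin{bmatrix}0&(y+z)I_r&zA_2\\0&0&(x+z)I_k\end{bmatrix}.
\]
In these three matrices every side of length $s$ is split as $(k,r,k)$. The
entries $G_{ij}$, $J_{ij}$, and $D_{ij}$ lie on the diagonals of $M$ with
numbers $j-i$, $u+j-i$, and $j-i-k$, respectively. For nonzero entries all
these numbers are between $0$ and $u$. The other entries of $M$ lie on the
diagonals $0$ and $u$. So $M$ is upper triangular of bandwidth at most $u$.

\smallskip\noindent\emph{The dual system.}
Write $M=xM^x+yM^y+zM^z$. For a triple $Z=(Z^x,Z^y,Z^z)$ of constant matrices
put $M\cdot Z=\sum_cM^cZ^c$ and $Z\cdot M=\sum_cZ^cM^c$, where $c$ runs over
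$x,y,z$. A linear functional of the entries $L_{ij}$, $j>i+u$, of a linear
matrix $L$ has the form $L\mapsto\tr(Z\cdot L)$, where $Z^c_{ji}=0$ unless
$j>i+u$. For such $Z$ both $M\cdot Z$ and $Z\cdot M$ are strictly lower
triangular. Hence the functional vanishes on all $XM+MY$ if and only if
\begin{equation}\label{eq:dual}
M\cdot Z=0,\qquad Z\cdot M=0 .
\end{equation}
We show that \eqref{eq:dual} forces $Z=0$ for small $\varepsilon\ne0$.

From now on subscripts denote blocks. With row blocks $(u,u,s,u)$ and column
blocks $(u,s,u,u)$ we have
\[
Z=\begin{bmatrix}0&0&0&0\\Z_{21}&0&0&0\\Z_{31}&Z_{32}&0&0\\
Z_{41}&Z_{42}&Z_{43}&0\end{bmatrix},
\]
where $Z_{21}$, $Z_{32}$, and $Z_{43}$ are triples of strictly lower triangular
matrices. The first block column of $Z\cdot M$ and the last block row of
$M\cdot Z$ give
\begin{equation}\label{eq:ends}
Z_{i1}^x=0,\qquad Z_{4j}^y=0\qquad\text{for all }i,j .
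\end{equation}

Let $\varepsilon\ne0$. The blocks $(M\cdot Z)_{11}$ and $(Z\cdot M)_{22}$ give
$Z_{21}^z=-\varepsilon\Theta_uZ_{21}^y=-\varepsilon Z_{21}^y\Theta_u$. A
nilpotent matrix that commutes with a matrix with distinct eigenvalues is zero,
so $Z_{21}=0$. In the same way $(M\cdot Z)_{33}$ and $(Z\cdot M)_{44}$ give
$Z_{43}=0$. The blocks $(M\cdot Z)_{22}$ and $(Z\cdot M)_{33}$ give
\[
Z_{32}^y-Z_{32}^x=(J+\varepsilon\Theta_s)Z_{32}^z=Z_{32}^z(J+\varepsilon\Theta_s),
\]
and $J+\varepsilon\Theta_s$ also has distinct eigenvalues. Thus for every
$\varepsilon\ne0$ all solutions lie in the fixed subspace
\begin{equation}\label{eq:sub}
Z_{21}=0,\qquad Z_{43}=0,\qquad Z_{32}=(T,T,0),\quad
T\text{ strictly lower triangular}.
\end{equation}
Injectivity of a linear map is an open condition. It is therefore enough to
show that for $\varepsilon=0$ the system \eqref{eq:dual} has no nonzero
solution in the subspace \eqref{eq:sub}.

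\smallskip\noindent\emph{Elimination.}
Let $\varepsilon=0$, assume \eqref{eq:sub}, and put $G_0=G^x+G^y$ and
$D_0=D^x+D^y$. Together with \eqref{eq:ends}, the blocks $(Z\cdot M)_{32}$ and
$(M\cdot Z)_{21}$ determine $Z_{31}$, while $(M\cdot Z)_{32}$ and
$(Z\cdot M)_{43}$ determine $Z_{42}$:
\[
Z_{31}=(0,\,-JTG_0,\,-TG_0),\qquad Z_{42}=(D_0TJ,\;0,\,-D_0T).
\]
We have $Z_{41}^x=Z_{41}^y=0$. The blocks $(M\cdot Z)_{31}$ and
$(Z\cdot M)_{42}$ give two expressions for the remaining component,
\begin{equation}\label{eq:two}
Z_{41}^z=(D^yJ+D^z)\,TG_0=D_0T\,(G^z-JG^x).
\end{equation}
In particular, $T=0$ implies $Z=0$. If we split $T$ according to $(k,r,k)$,
then the second equality in \eqref{eq:two} reads
\[
\begin{bmatrix}A_1&I&A_2\\0&0&I\end{bmatrix}
\begin{bmatrix}T_{11}&0\\T_{21}&T_{22}\\T_{31}&T_{32}\end{bmatrix}
=\begin{bmatrix}T_{21}&T_{22}&0\\T_{31}&T_{32}&T_{33}\end{bmatrix}
\begin{bmatrix}0&B_1\\0&0\\0&-B_2\end{bmatrix}.
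\]
The first block column gives $T_{31}=0$ and $T_{21}=-A_1T_{11}$. The lower
right block then gives $T_{32}=-T_{33}B_2$, and the upper right block becomes
\[
A_1T_{11}B_1-A_2T_{33}B_2+T_{22}=0 .
\]
The diagonal blocks of $T$ are strictly lower triangular, so they vanish by
Lemma~\ref{lem:three}. Hence $T=0$.
\end{proof}

\section{Optimal bandwidth}\label{sec:main}

\begin{theorem}\label{thm:band}
Let $n\ge3$ and $w\ge1$. If $n\le N(w-1)+2$, then a generic $p\in R_n$ has a
simple representation of bandwidth at most $w$. If $n>N(w-1)+2$, then a generic
$p\in R_n$ has no such representation, for any ordering of the roots.
\end{theorem}

\begin{proof}
Put $m=n-2$ and $u=w-1$. Let $\mathcal E$ be the set of all
$(a,\alpha,\beta,q)$, $a\ne0$, for which $q$ is the determinant of an upper
Hessenberg linear matrix with subdiagonal $\ell_3,\dots,\ell_{n-1}$ and
bandwidth at most $u$. By Section~\ref{sec:red}, the forms with a simple
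representation of bandwidth at most $w$ are those in $\Phi(\mathcal E)$. Since
$\Phi$ is a dominant map between spaces of equal dimension,
$\Phi(\mathcal E)$ is dense if and only if $\mathcal E$ is dense.

Let $m>N(u)$. Reducible forms are not dense in $R_m$. By
Lemma~\ref{lem:lower}\,b), every fibre of $\mathcal E$ over $(a,\alpha,\beta)$
therefore has positive codimension in $R_m$. So $\mathcal E$ is not dense.

Let $m\le N(u)$. Denote by $\mathcal H$ the vector space of all $m\times m$
upper Hessenberg linear matrices, by $\mathcal B$ its subspace of matrices of
bandwidth at most $u$, and by $\mathcal U$ the group of unit upper triangular
matrices. The matrix $M$ from Lemma~\ref{lem:witness} lies in $\mathcal B$, and
by that lemma the map
\[
\mathcal U\times\mathcal B\times\mathcal U\to\mathcal H,\qquad(X,H,Y)\mapsto XHY,
\]
has a surjective differential at $(I,M,I)$. Hence it is dominant. The map
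\[
\psi\colon\mathcal H\to R_1^{m-1}\times R_m,\qquad
H\mapsto(H_{21},\dots,H_{m,m-1},\det H),
\]
is dominant by Lemma~\ref{lem:hess}, whose assumptions hold for generic lines
and a generic $q$. As $\psi(XHY)=\psi(H)$ for $X,Y\in\mathcal U$, the set
$\psi(\mathcal B)$ is dense. This set is also invariant under rescaling of each
subdiagonal entry, since we can scale its row and compensate in the first row.
It therefore stays dense when we normalize the coefficients of $x$ on the
subdiagonal to one. This means that $\mathcal E$ is dense.
\end{proof}

Let $w(n)$ be the least $w\ge1$ with $n\le N(w-1)+2$. Since
$N(u)=(3+\sqrt2)u+O(1)$,
\[
w(n)=\frac{n}{3+\sqrt2}+O(1).
\]
The algorithm in \cite{BP} may change the variables, and the one in \cite{Ple}
uses a different shape. Neither freedom improves the constant.

\begin{corollary}\label{cor:robust}
Let $p\in R_n$ be generic, $n\ge3$.
\begin{enumerate}
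\item[a)] After any invertible linear change of variables, even one that
depends on $p$, every simple representation has bandwidth at least $w(n)-1$.
\item[b)] Every $n\times n$ upper Hessenberg representation of $p$ has
bandwidth at least $w(n)-2$.
\end{enumerate}
\end{corollary}

\begin{proof}
By row scaling, the set in Lemma~\ref{lem:lower}\,b) is a cone that depends
only on the lines $\{g_i=0\}$.

a) For $n\le7$ we have $w(n)\le2$ and the claim is trivial. Let $n\ge8$. A
simple representation of bandwidth $w$ in some coordinates expresses $p$ as
$g_1\cdots g_n+gg'q$. The product and the two lines $g,g'$ depend on
$(2n+1)+4$ parameters. For generic $p$ to arise, $q$ must therefore range over
a set of codimension at most four in $R_{n-2}$. The reducible forms have
codimension $n-3\ge5$, so Lemma~\ref{lem:lower} gives $\Delta(n-2,w-1)\le4$.
Put $s=n-2-3(w-1)$. Either $s\le4$, or $\binom s2-\binom{s-3}2=3s-6>4$. In both
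cases $\Delta(n-2,w)\le0$, that is, $w(n)\le w+1$.

b) Let $u$ be the bandwidth and put $s=n-3u$. As $p$ is irreducible, the
subdiagonal entries are nonzero. Their lines depend on $2(n-1)$ parameters, so
Lemma~\ref{lem:lower} gives $\Delta(n,u)\le2(n-1)$. The claim $w(n)\le u+2$
amounts to $\binom{(s-5)_+}2\le(u+1)^2$. This is clear if $s-5\le4u/3$.
Otherwise $3s>4u+15$, and
\[
\binom{s-5}2=\binom s2-5s+15\le u^2+6u+13-3s<(u+1)^2 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:triple}
Let $m\ge1$ and $u\ge0$. The following are equivalent:
\begin{enumerate}
\item[a)] for all $A,B,C\in\CC^{m\times m}$ there are unitary matrices $U,V$
such that $UAV$, $UBV$, and $UCV$ have bandwidth at most $u$;
\item[b)] $m\le N(u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower}\,a) shows that a) implies b). Let $m\le N(u)$. Consider
the map $(X,L,Y)\mapsto XLY$, where $X,Y\in\mathrm{GL}_m$ and $L$ is any linear
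matrix of bandwidth at most $u$. By Lemma~\ref{lem:witness} its differential at
$(I,M,I)$ is surjective, so its image contains a generic linear matrix. Write
$X=Q_1L_1$ and $Y=L_2Q_2$ with $Q_1,Q_2$ unitary and $L_1,L_2$ lower
triangular. Lower triangular factors do not increase the bandwidth, so the
image is the same if we allow only unitary $X$ and $Y$. By compactness of the
unitary group the image is closed in the Euclidean topology. It thus contains
every $xA+yB+zC$.
\end{proof}

\begin{remark}
We have $N(1)=5$. Hence every determinantal representation of a curve of degree
at most five is equivalent to a Hessenberg matrix, whereas a generic
$6\times6$ linear matrix is not.
\end{remark}

\section{Examples}

\begin{example}
Let $\ell=x-y-z$ and $\ell'=x+y+z$. The sextic $p=(\ell\ell'+yz)^3$ is the cube
of a smooth conic, so it is not square-free. With $c=(3+i\sqrt3)/2$, the matrix
\[
\begin{bmatrix}
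\ell&-y&0&0&0&0\\
0&\ell'&y&-c\ell'&0&0\\
0&0&\ell&z&0&0\\
0&0&0&\ell'&y&-\bar c\ell'\\
0&0&0&0&\ell&z\\
z&0&0&0&0&\ell'
\end{bmatrix}
\]
solves the sextic ansatz of \cite{BP}. Indeed, its determinant is
$(\ell\ell')^3+yz(yz+c\ell\ell')(yz+\bar c\ell\ell')$, and $c+\bar c=c\bar c=3$.
\end{example}

\begin{example}
We compare Theorem~\ref{thm:band} with a direct count of parameters. Removing
the outer $t=m-u-1\ge1$ diagonals of an $m\times m$ linear matrix imposes
$3t(t+1)/2$ conditions. The relevant flags of rows and columns depend on
$2tm-t(t+1)$ parameters. This suggests the bound $m\le5u$, which for $w\ge2$
means $n\le5w-3$. The table shows the largest degree $n$ for each bandwidth.
\[
\begin{array}{l|cccccc}
\text{bandwidth }w&2&3&4&5&6&7\\ \hline
\text{direct count}&7&12&17&22&27&32\\
\text{Theorem \ref{thm:band}}&7&11&15&20&24&29
\end{array}
\]
The count first fails for $n=12$ and $w=3$. There it gives $84$ conditions on
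$84$ parameters, but $\Delta(10,2)=2$, and a generic polynomial has no
representation of this shape.
\end{example}

\section{Conclusions}

The ansatz of Buckley and Plestenjak is solvable in every degree $n\ge3$ and,
in generic coordinates, for every nonzero form. For a generic form its least
bandwidth is exactly $w(n)$. The irrational constant in
$w(n)=n/(3+\sqrt2)+O(1)$ comes from the single inequality $\binom s2\le u^2$,
and Horn's inequalities show that there is no further obstruction.

These are existence results. We do not give an algorithm that computes the
narrow representations, and we make no claim on numerical stability. We also do
not know whether bandwidth $w(n)$ suffices, in suitable coordinates, for every
special polynomial.

\end{document}
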